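\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Differentially Private Federated Learning at the Effective Dimension with Few Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices in the Internet of things (IoT) can train a shared model without uploading their data, but they communicate rarely and must add noise to keep that data private. For differentially private periodic averaging SGD (DP-PASGD), Hu, Guo, Ratazzi and Gong bound the error caused by this noise by a multiple of the number $d$ of model parameters. This paper replaces $d$ by quantities that depend only on the spectrum of the Hessian. For the original algorithm and assumptions, we replace $Ld$ by the largest nuclear norm $\Lambda$ of the Hessian, where $L$ is the smoothness constant. For convex losses, we give a variant with the same privacy and resource cost. Up to logarithms, its privacy error is $\frac{\bar\sigma^2}{\lambda K}\big(\frac{d_\lambda}{M}+\frac{d_{\lambda R^2}}{R}\big)$ with $M$ devices, $K$ iterations and $R$ rounds. Here $\bar\sigma^2$ is the noise variance, $\lambda$ is the Polyak--\L ojasiewicz constant, and $d_\mu\le\min\{d,\Lambda/\mu\}$ is the effective dimension at curvature $\mu$. A bounded Hessian trace therefore gives a dimension-free error proportional to $1/M+1/R^3$. A lower bound shows that both terms are optimal among schemes based on Gaussian gradient perturbation, once the effective dimension is large enough.
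\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensors}, wearables and other connected devices hold data that is valuable for learning and often too sensitive to collect. Federated learning leaves this data in place and exchanges model updates instead \cite{mcmahan}. Two costs remain. Each exchange uses battery and bandwidth, and each update must be perturbed if it is to be differentially private.

Hu, Guo, Ratazzi and Gong \cite{hu} address both costs with DP-PASGD. Each of $M$ devices takes $K$ noisy gradient steps of size $\eta$, and a server averages the models every $\tau$ steps, so there are $R=K/\tau$ rounds. Their main theorem concerns an $L$-smooth loss satisfying the Polyak--\L ojasiewicz (PL) inequality with constant $\lambda$. When $\eta L+\eta^2L^2\tau(\tau-1)\le1$, it gives the error floor
\begin{equation}\label{eq:B}
B=\frac{\eta}{2\lambda}\Big(\frac1M+\eta L(\tau-1)\Big)\big(L\xi^2+Ld\,\bar\sigma^2\big),
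\end{equation}
where $\xi^2$ is the mini-batch variance and $\bar\sigma^2$ is the average variance of the privacy noise per coordinate.

This bound treats all $d$ directions as if they had the largest curvature $L$. It also needs at least about $\kappa:=L/\lambda$ rounds to make progress. Later work has reduced the number of rounds, but it still charges the noise by its total variance $d\bar\sigma^2$; see Table~\ref{tab}. For logistic regression on features in the unit ball, however, the Hessian eigenvalues sum to at most $1/4$ in every dimension.

We determine how the spectrum and the number of rounds together govern the cost of privacy. Roughly, $d_\mu$ counts the Hessian eigenvalues above $\mu$. Our contributions are the following.
\begin{itemize}
\item For unchanged DP-PASGD under the four assumptions of \cite{hu}, we replace $Ld$ in \eqref{eq:B} by $\Lambda\le Ld$, up to an absolute constant (Theorem~\ref{thm:plain}). The loss may be nonconvex, and its eigenvectors may vary from point to point.
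\item Our main result, Theorem~\ref{thm:main}, concerns convex losses, as in the system model of \cite{hu}. A variant of DP-PASGD attains the last row of Table~\ref{tab} without knowing the spectrum. Infrequent communication is charged only for curvature above about $\lambda R^2$. In particular, $\widetilde O(M^{1/3})$ rounds give the privacy error $\widetilde O(\Lambda\bar\sigma^2/(\lambda^2MK))$, however large $d$ and $\kappa$ are.
\item We prove that both privacy terms are necessary for every spectral profile of large enough effective dimension (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Privacy error after tuning, in units of $\bar\sigma^2/(\lambda K)$ and without logarithms. Rows 2--4 assume strong convexity.}\label{tab}
\begin{tabular}{ll}
\toprule
DP-PASGD \cite{hu} & $\kappa d\,(1/M+\kappa/R)$ for $R\gtrsim\kappa$\\
Local SGD \cite{wood20} & $d\,(1/M+\kappa/R)$\\
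FedAc \cite{fedac} & $d\,(1/M+\kappa^2/R^3)$\\
One device, or accelerated mini-batch SGD \cite{wood21} & $d$ for $R\lesssim\sqrt\kappa$; \ $d/M$ for $R\gtrsim\sqrt\kappa$\\
Theorem~\ref{thm:main} & $d_\lambda/M+d_{\lambda R^2}/R$ for $R\le\sqrt\kappa$; \ $d_\lambda/M$ for $R\gtrsim\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:rel} and~\ref{sec:back} review earlier work and the tools we need. Section~\ref{sec:sys} describes the algorithms, and Section~\ref{sec:cost} gives their cost and privacy. Section~\ref{sec:conv} proves the upper bounds and Section~\ref{sec:low} the lower bound. Section~\ref{sec:design} derives a configuration for given budgets, and Section~\ref{sec:con} concludes.

\section{Related Works}\label{sec:rel}
Periodic averaging has been analyzed for strongly convex and PL losses \cite{stich,haddadpour,wood20,spiridonoff}, and accelerated on the devices \cite{fedac} or on the server \cite{khaled}. For smooth convex losses with arbitrary bounded-variance noise, Woodworth et al.\ \cite{wood21} show that the better of single-device and mini-batch accelerated SGD is optimal up to logarithms. Their hard noise is not Gaussian, so their lower bound does not restrict the privacy term. Lowy et al.\ \cite{lowy} treat private PL problems with heterogeneous data in $\widetilde O(\kappa)$ rounds, with error linear in $d$. Koskela et al.\ \cite{koskela} save rounds by privately estimating a low-rank preconditioner.

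Dimension-free private learning has been studied mainly for a single data holder. Results are known for linear models \cite{song}, for bounded Hessian trace \cite{ma}, and for Hessians dominated by one matrix of small effective rank \cite{dpzero}. These are the closest predecessors of our bounds, and we claim no novelty for Theorem~\ref{thm:plain} at $\tau=1$. We know of no published bound that gives the joint dependence on the spectrum and the number of rounds.

Several ingredients are borrowed. The proximal term appears in FedProx \cite{fedprox}, and Novoselov et al.\ \cite{novoselov} accelerate locally computed Moreau envelopes. Estimating the gradient of a ``local entropy'' by Langevin steps is due to Chaudhari et al.\ \cite{entropy,parle}. Our analysis of these steps follows the Wasserstein method of Durmus et al.\ \cite{dmm} and the exact treatment of the Gaussian part by Freund et al.\ \cite{freund}. The server uses optimistic online-to-batch acceleration \cite{cutkosky,joulani}, with inexact gradients in the spirit of \cite{devolder} and restarts as in \cite{aybat}. The lower bound combines a hidden chain \cite{wood21} with a radial cutoff inspired by the wall function of \cite{bubeck}.

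\section{Background}\label{sec:back}
Throughout, $Z\sim\cN(0,I_d)$, and $C,c$ denote positive absolute constants that may change between lines.

\subsection{Effective Dimension}
An $L$-smooth function $\cL$ has a Hessian almost everywhere. Let $\chi_1(\theta),\dots,\chi_d(\theta)$ be its eigenvalues.

\begin{definition}
Let $\Lambda:=\esssup_\theta\sum_i|\chi_i(\theta)|$. For convex $\cL$ and $\mu>0$, let
\[
d_\mu:=\esssup_\theta\sum_i\frac{\chi_i(\theta)}{\chi_i(\theta)+\mu}.
\]
\end{definition}
Termwise comparison shows that $d_\mu$ is nonincreasing, $\mu d_\mu$ is nondecreasing, and
\begin{equation}\label{eq:dmu}
d_\mu\le\min\{d,\Lambda/\mu\},\qquad \Lambda\le(L+\mu)d_\mu .
\end{equation}
For convex $\cL$, the Moreau envelope is $\cL_t(x):=\min_u\{\cL(u)+\|u-x\|^2/(2t)\}$, with minimizer $\prox_t(x)$. It is convex, and $(\cL_t)_{t'}=\cL_{t+t'}$.

\begin{lemma}\label{lem:smooth}
For all $x$ and all $s,t>0$:
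\begin{enumerate}
\item[(i)] $|\E\cL(x+sZ)-\cL(x)|\le\Lambda s^2/2$;
\item[(ii)] $\E\|\nabla\cL(x+sZ)-\nabla\cL(x)\|^2\le5L\Lambda s^2$;
\item[(iii)] if $\cL$ is convex, $\E\cL_t(x+sZ)\le\cL_t(x)+s^2d_{1/t}/(2t)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $\phi$ has a Lipschitz gradient, the heat equation gives
\[
\E\phi(x+sZ)-\phi(x)=\tfrac12\int_0^{s^2}\E\tr\nabla^2\phi(x+\sqrt vZ)\,dv .
\]
This proves (i). The map $\prox_t$ is the inverse of the bi-Lipschitz map $I+t\nabla\cL$. Hence $\nabla^2\cL_t(x)=A(I+tA)^{-1}$ almost everywhere, with $A=\nabla^2\cL(\prox_t(x))$. Its trace is at most $d_{1/t}/t$, which proves (iii).

For (ii), the Gaussian Poincar\'e inequality bounds the total variance of $\nabla\cL(x+sZ)$ by $s^2\E\|\nabla^2\cL\|_F^2\le L\Lambda s^2$. The bias is $\nabla\phi(x)$, where $\phi:=\E\cL(\cdot+sZ)-\cL$. This function is $2L$-smooth, so (i) gives $\|\nabla\phi\|^2\le4L(\phi-\inf\phi)\le4L\Lambda s^2$.
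\end{IEEEproof}

\subsection{Gaussian Inequalities}
Let $W$ be the 2-Wasserstein distance. The first inequality is the integrated evolution variational inequality for the Ornstein--Uhlenbeck semigroup at time $\log(1/a)$; see \cite[Ch.~11]{ags} and \cite{daneri}. The case $a=0$ is Talagrand's inequality.

\begin{lemma}\label{lem:evi}
Let $\mathsf N_x=\cN(x,s^2I)$ and $a\in[0,1)$. Let $P$ be the kernel $y\mapsto\cN(x+a(y-x),(1-a^2)s^2I)$. If $\nu,\nu'$ have finite second moments and $\KL(\nu\|\mathsf N_x)<\infty$, then
\[
W^2(\nu'P,\nu)\le aW^2(\nu',\nu)+2s^2(1-a)\big[\KL(\nu\|\mathsf N_x)-\KL(\nu'P\|\mathsf N_x)\big].
\]
\end{lemma}

Write $X\preceq X'$ if $\E\phi(X)\le\E\phi(X')$ for every convex $\phi$ that is bounded below.

\begin{lemma}\label{lem:order}
If $Y$ is a standard Gaussian vector and $\Gamma$ is an $s$-Lipschitz map into $\mathbb R^d$, then $\Gamma(Y)-\E\Gamma(Y)\preceq2sZ$.
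\end{lemma}
\begin{IEEEproof}
The Maurey--Pisier inequality \cite[Thm.~2.2]{pisier} states that $\Gamma(Y)-\E\Gamma(Y)\preceq\frac\pi2D\Gamma(Y)Y'$, where $Y'$ is an independent copy of $Y$. Given $Y$, the right side is a centered Gaussian with covariance at most $4s^2I$. Add the missing Gaussian part and apply Jensen's inequality.
\end{IEEEproof}

\section{Federated Learning in IoT Networks}\label{sec:sys}
The devices minimize a loss $\cL:\mathbb R^d\to\mathbb R$ with minimum value $\cL^*$. They start at $\theta^0$, and $\alpha:=\cL(\theta^0)-\cL^*$. Device $m$ accesses its data only through \emph{perturbed gradients} $g_m(\theta)+b$. Here $g_m$ is a mini-batch gradient and $b\sim\cN(0,\sigma_m^2I)$ is fresh noise. Each device draws i.i.d.\ mini-batches, independently of the other devices and of the noise. We put $\bar\sigma^2:=\frac1M\sum_m\sigma_m^2$ and assume that $R=K/\tau$ is an integer.

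\subsection{Differentially Private PASGD}
In the scheme of \cite{hu}, every device updates
\[
\theta_m^{k+1}=\theta_m^k-\eta\big(g_m(\theta_m^k)+b_m^k\big).
\]
Whenever $\tau$ divides $k$, all models are reset to their mean $\bar\theta^k$.

\subsection{Anchored DP-PASGD}
In our variant, devices with $\sigma_m^2>2\bar\sigma^2$ stay idle. The others, at least $M/2$ in number, raise their noise variance to $\sigma^2:=2\bar\sigma^2$. The variant has three building blocks.

A \emph{plain run} takes $n$ perturbed gradient steps on one device and returns the average of the $n$ new iterates.

An \emph{anchored round} at a point $x$ has parameters $0<\eta<h$. Put
\[
a=1-\frac\eta h,\qquad q=a^\tau,\qquad h'=(1-q)h,\qquad s^2=\frac{a^2\eta^2\sigma^2}{1-a^2}\le\eta h\sigma^2 .
\]
Each active device independently draws $\theta_m^0\sim\cN(x,s^2I)$ and takes $\tau$ steps
\begin{equation}\label{eq:local}
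\theta_m^{k+1}=x+a\Big(\theta_m^k-\eta\big(g_m(\theta_m^k)+b_m^k\big)-x\Big).
\end{equation}
The server averages the final models to obtain $\bar\theta^\tau$ and forms $\hat\gamma=(x-\bar\theta^\tau)/(ah')$.

A \emph{stage} of size $n\ge2$ starts from $x_1=v_1$. For $r=1,\dots,n-1$, the server obtains $\hat\gamma_r$ from an anchored round at $x_r$. If $r\ge2$, it also obtains $\hat\gamma'_{r-1}$ from a new anchored round at $x_{r-1}$. It then sets
\begin{equation}\label{eq:server}
v_{r+1}=v_r-\frac h{32}\big(5r\hat\gamma_r-4(r-1)\hat\gamma'_{r-1}\big),\qquad x_{r+1}=\frac{rx_r+2v_{r+1}}{r+2}.
\end{equation}
The stage returns a plain run from $x_n$ with $\tau$ steps of size $h/\tau$. It uses at most $2n$ rounds. Querying the old anchor afresh makes the noise in $v_r$ a martingale, which the proof needs.

The full scheme spends the first $\lceil R/2\rceil$ rounds on plain runs and the rest on stages. The schedule is given in Step~6 of the proof of Theorem~\ref{thm:main}. It does not depend on $\alpha$, $\xi$ or $d_\mu$.

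\section{Resource and Privacy Constraints}\label{sec:cost}
\subsection{Resource Cost Model}
Following \cite{hu}, a round costs $c_1$ and a local step costs $c_2$. Both schemes cost at most $c_1R+c_2K$ per device, and both send one vector in each direction per round.

\subsection{Privacy Loss Model}
Suppose that the gradients of any two records differ by at most $2G$ in norm. This holds for a $G$-Lipschitz loss plus a data-independent regularizer. Let $X_m$ be the mini-batch size of device $m$. In both schemes, its messages are computed from at most $K$ Gaussian mechanisms of sensitivity $2G/X_m$. By composition and post-processing \cite{bun}, they satisfy $\rho_m$-zero-concentrated differential privacy with
\begin{equation}\label{eq:rho}
\rho_m=\frac{2KG^2}{X_m^2\sigma_m^2}.
\end{equation}
They are therefore $(\rho_m+2\sqrt{\rho_m\log(1/\delta)},\delta)$-differentially private, which is the guarantee of \cite{hu}.

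\section{Convergence Analysis}\label{sec:conv}
We use the four assumptions of \cite{hu}:
\begin{enumerate}
\item $\nabla\cL$ is $L$-Lipschitz;
\item $\frac12\|\nabla\cL(\theta)\|^2\ge\lambda(\cL(\theta)-\cL^*)$;
\item $\E g_m(\theta)=\nabla\cL(\theta)$;
\item $\E\|g_m(\theta)-\nabla\cL(\theta)\|^2\le\xi^2$.
\end{enumerate}

The bound printed in \cite{hu} is $(1-\eta\lambda)^K(\alpha-B)/K+B$, and its factor $1/K$ cannot be kept. Take $\cL(\theta)=\theta^2/2$, no noise, $\tau=1$, $\eta=0.1$ and $K=2$. The best iterate has error $0.6561\alpha$, while the formula gives $0.405\alpha$. We therefore compare with the floor $B$.

\subsection{DP-PASGD}
\begin{theorem}[Dimension-Free Bound for DP-PASGD]\label{thm:plain}
Under Assumptions 1)--4), if $\eta L\le1$ and $\eta L(\tau-1)\le1$, then
\[
\E\cL(\bar\theta^K)-\cL^*\le(1-\eta\lambda)^K\alpha+\frac\eta{2\lambda}\Big(\frac1M+300\,\eta L(\tau-1)\Big)\big(L\xi^2+\Lambda\bar\sigma^2\big).
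\]
\end{theorem}
\begin{IEEEproof}
Put $V=L\xi^2+\Lambda\bar\sigma^2$. Condition on the common model at the start of a period, and count steps $j\le\tau-1$ from there. Let $y^j$ be exact gradient descent from that model. Write
\[
\theta_m^j=y^j+Z_m^j+e_m^j,\qquad Z_m^j=-\eta\sum_{i<j}b_m^i .
\]
With $\|\cdot\|_2$ denoting the root mean square norm, let $\beta_m^j=L\|e_m^j\|_2+\eta\sigma_m\sqrt{5L\Lambda j}$. Lemma~\ref{lem:smooth}(ii) gives $\|\nabla\cL(\theta_m^j)-\nabla\cL(y^j)\|_2\le\beta_m^j$. Therefore $\|e_m^j\|_2\le\eta\sum_{i<j}\beta_m^i+\eta\xi\sqrt j$, and the discrete Gr\"onwall inequality yields
\[
\beta_m^j\le(1+\eta L)^j\,\eta\sqrt j\,\big(L\xi+\sigma_m\sqrt{5L\Lambda}\big).
\]
Applying Lemma~\ref{lem:smooth}(ii) to the mean of the $Z_m^j$ gives $\|\nabla\cL(\bar\theta^j)-\nabla\cL(y^j)\|_2\le\frac1M\sum_m\beta_m^j$. Let $D^j=\nabla\cL(\bar\theta^j)-\frac1M\sum_m\nabla\cL(\theta_m^j)$. Then
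\[
\E\|D^j\|^2\le\frac4M\sum_m(\beta_m^j)^2\le40e^2\eta^2L(\tau-1)V\le300\,\eta^2L(\tau-1)V .
\]
For one step of the mean, use Lemma~\ref{lem:smooth}(i) for the Gaussian noise and smoothness for the rest. Since $\eta L\le1$,
\[
\E\cL(\bar\theta^{j+1})\le\E\cL(\bar\theta^j)-\frac\eta2\E\|\nabla\cL(\bar\theta^j)\|^2+\frac\eta2\E\|D^j\|^2+\frac{\eta^2V}{2M}.
\]
Apply Assumption 2) and iterate over all $K$ steps.
\end{IEEEproof}

The step-size condition of \cite{hu} implies both conditions of Theorem~\ref{thm:plain}. The new floor is never more than a constant multiple of $B$, and the order of its privacy part is smaller by the factor $\Lambda/(Ld)$.

\subsection{Anchored DP-PASGD}
\begin{theorem}[Error Bound at the Effective Dimension]\label{thm:main}
Let $\cL$ be convex and let Assumptions 1)--4) hold.

(a) If $R\le\sqrt\kappa$, the output $\hat\theta$ of anchored DP-PASGD satisfies
\begin{equation}\label{eq:main}
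\E\cL(\hat\theta)-\cL^*\le C\alpha e^{-cK/\kappa}+\frac{C\log(eR)}{\lambda K}\Big[\xi^2+\bar\sigma^2\Big(\frac{d_\lambda}M+\frac{d_{\lambda R^2}\log(e\kappa)}R\Big)\Big].
\end{equation}

(b) Suppose instead that $\hat\gamma$ averages $\tau$ perturbed gradients per active device, all taken at the anchor, and that each stage returns $x_n$. Then for every $R$,
\[
\E\cL(\hat\theta)-\cL^*\le C\alpha e^{-cK/\kappa}+\frac{C(\xi^2+\bar\sigma^2d_\lambda)}{\lambda K}\Big(\frac1M+e^{-cR/\sqrt\kappa}\Big).
\]
\end{theorem}

\begin{IEEEproof}
The noise moves the iterates a distance that grows with $d$, so we cannot track their distance to a fixed minimizer. We compare them with a random point that follows the noise, and this produces Moreau envelopes. Assumptions 1) and 2) imply $\cL(x)-\cL^*\ge\frac\lambda2\operatorname{dist}^2(x,\arg\min\cL)$ \cite{karimi}. Hence
\begin{equation}\label{eq:qg}
\cL_t(x)-\cL^*\le\frac{\cL(x)-\cL^*}{\lambda t}.
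\end{equation}

\emph{Step 1: plain runs.} Consider $n$ steps of size $\eta\le1/L$ from $x$, and put $H=\eta n$. We show that the output $\theta^{\rm out}$ satisfies
\begin{equation}\label{eq:run}
\E\cL(\theta^{\rm out})\le\cL_H(x)+\eta\big(\xi^2+2\sigma^2d_{1/H}\big).
\end{equation}
Let $\Xi_k=-\eta\sum_{i<k}b^i$, $u=\prox_H(x+\Xi_n)$ and $o_k=\theta^k+\Xi_n-\Xi_k-u$. Then $o_{k+1}=o_k-\eta g(\theta^k)$. The mini-batch at step $k$ is independent of $(\theta^k,o_k)$, and $\Xi_n-\Xi_k$ is centered and independent of $\theta^k$. By convexity,
\[
\E\|o_{k+1}\|^2\le\E\|o_k\|^2-2\eta\E[\cL(\theta^k)-\cL(u)]+\eta^2\E\|\nabla\cL(\theta^k)\|^2+\eta^2\xi^2 .
\]
Smoothness and Lemma~\ref{lem:smooth}(i) give
\[
\E\cL(\theta^{k+1})\le\E\cL(\theta^k)-\tfrac\eta2\E\|\nabla\cL(\theta^k)\|^2+\tfrac12\eta\xi^2+\tfrac12\eta^2\sigma^2\Lambda .
\]
Combine the two inequalities, sum over $k$ and use Jensen's inequality:
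\[
\E\cL(\theta^{\rm out})\le\E\cL_H(x+\Xi_n)+\eta\xi^2+\tfrac12\eta^2\sigma^2\Lambda .
\]
Lemma~\ref{lem:smooth}(iii) and $\eta\Lambda\le2d_{1/\eta}\le2d_{1/H}$ now give \eqref{eq:run}.

In Steps 2--5 we assume
\begin{equation}\label{eq:cond}
\sigma>0,\qquad \eta L\le\tfrac12,\qquad hL\ge256,\qquad q\le\tfrac1{128}.
\end{equation}
In particular, $\eta\le h/512$.

\emph{Step 2: a smoothed loss.} Put $T=s^2/h\le\eta\sigma^2$ and define
\[
\mathcal S_t\phi(x)=-T\log\E e^{-\phi(x+\sqrt{tT}Z)/T},\qquad \Phi=\mathcal S_h\cL .
\]
The Gibbs variational principle gives $\Phi(x)=\min_\nu\cG_x(\nu)$, where $\cG_x(\nu)=\E_\nu\cL+T\,\KL(\nu\|\mathsf N_x)$. The minimizer is $\pi_x\propto e^{-\cL/T}\mathsf N_x$. If $\nu$ has mean $w$, then
\begin{equation}\label{eq:split}
\cG_x(\nu)=\E_\nu\cL+T\,\KL(\nu\|\mathsf N_w)+\frac{\|w-x\|^2}{2h}.
\end{equation}
With $J=\lceil\log_2(hL)\rceil$, we claim that
\begin{equation}\label{eq:close}
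\cL_h\le\Phi\le\cL_h+\cE,\qquad \cE:=(1+J/2)\,T\,d_{1/h}.
\end{equation}
The lower bound follows from \eqref{eq:split} and Jensen's inequality. For the upper bound, testing the variational principle with $\cN(y,tTI)$ gives
\[
\mathcal S_t\phi(x)\le\E\phi(y+\sqrt{tT}Z)+\|y-x\|^2/(2t)\quad\text{for all }y.
\]
For $t_0=2^{-J}h\le1/L$, Lemma~\ref{lem:smooth}(i) and \eqref{eq:dmu} then give $\mathcal S_{t_0}\cL\le\cL_{t_0}+Td_{1/h}$. For $t\le h$, Lemma~\ref{lem:smooth}(iii) gives $\mathcal S_t\cL_t\le\cL_{2t}+Td_{1/h}/2$. The operators $\mathcal S_t$ are monotone, commute with adding constants, and satisfy $\mathcal S_{2t}=\mathcal S_t\mathcal S_t$. Doubling $J$ times proves \eqref{eq:close}.

Fix $u$. Let $Y\sim\pi_u$, $w=\E Y$ and $p=(u-w)/h$. Equations \eqref{eq:split} and \eqref{eq:close} imply $T\,\KL(\pi_u\|\mathsf N_w)\le\Phi(u)-\cL_h(u)\le\cE$. Talagrand's inequality therefore gives
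\begin{equation}\label{eq:start}
W^2(\mathsf N_x,\pi_u)=\|w-x\|^2+W^2(\mathsf N_w,\pi_u)\le\|w-x\|^2+2h\cE .
\end{equation}
Integration by parts gives $\E\nabla\cL(Y)=p$ and
\[
\E\|\nabla\cL(Y)-p\|^2+\tfrac1h\E\ip{Y-w}{\nabla\cL(Y)-\nabla\cL(w)}=T\,\E\tr\nabla^2\cL(Y).
\]
The second term on the left is nonnegative by convexity. Thus
\begin{equation}\label{eq:gradsq}
\E\|\nabla\cL(Y)\|^2\le\|p\|^2+T\Lambda .
\end{equation}

\emph{Step 3: the mean of an anchored round.} Let $\gamma(x)=\E\hat\gamma$ for a round at $x$, and put $\varepsilon=\frac q{1-q}\cE+\eta T\Lambda+\frac12\eta\xi^2$. We show that for all $x$ and $u$,
\begin{align}
\Phi(x)&\le\Phi(u)+\ip{\gamma(x)}{x-u}+\tfrac h{128}\|\gamma(x)\|^2+\varepsilon,\label{eq:one}\\
\Phi(x)&\le\Phi(u)+\ip{\gamma(x)}{x-u}-\tfrac h8\|\gamma(x)-\gamma(u)\|^2+\tfrac h{128}\big(\|\gamma(x)\|^2+\|\gamma(u)\|^2\big)+2\varepsilon.\label{eq:two}
\end{align}

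Fix a device. Let $\nu_k$ be the law of $\theta^k$, and let $\nu'_k$ be the law of $y^k=\theta^k-\eta g(\theta^k)$. Set $\nu'_{-1}=\mathsf N_x$. Then $\nu_k=\nu'_{k-1}P$, with $P$ as in Lemma~\ref{lem:evi}. Couple $\theta^k$ optimally with $Y\sim\pi_u$, and put $D=\nabla\cL(\theta^k)-\nabla\cL(Y)$. Smoothness and convexity give
\[
\ip{\nabla\cL(\theta^k)}{Y-\theta^k}\le\cL(Y)-\cL(\theta^k)-\|D\|^2/(2L).
\]
Also $\|\nabla\cL(\theta^k)\|^2\le2\|D\|^2+2\|\nabla\cL(Y)\|^2$. Expanding $\E\|y^k-Y\|^2$ and using $2\eta L\le1$, we obtain
\[
W^2(\nu'_k,\pi_u)\le W^2(\nu_k,\pi_u)+2\eta\E[\cL(Y)-\cL(\theta^k)]+2\eta^2\E\|\nabla\cL(Y)\|^2+\eta^2\xi^2 .
\]
Apply Lemma~\ref{lem:evi}, noting that $s^2(1-a)=\eta T$. Together with \eqref{eq:gradsq} and $\cG_x(\nu_k)\ge\Phi(x)$, this gives
\[
W^2(\nu'_k,\pi_u)\le aW^2(\nu'_{k-1},\pi_u)+2\eta U,\qquad U:=\cG_x(\pi_u)-\Phi(x)+\eta\big(\|p\|^2+T\Lambda+\xi^2/2\big).
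\]
Iterate over $k=0,\dots,\tau-1$, using $\eta\sum_ka^k=h'$ and \eqref{eq:start}. The distance $W$ is at least the distance between the means, and the average of $\E y^{\tau-1}$ over the devices is $x-h'\gamma(x)$. Therefore
\[
\|w-x+h'\gamma(x)\|^2\le q\|w-x\|^2+2qh\cE+2h'U .
\]
By \eqref{eq:split}, $\cG_x(\pi_u)=\Phi(u)+\|w-x\|^2/(2h)-h\|p\|^2/2$. The terms in $\|w-x\|^2$ cancel. Divide by $2h'$ and substitute $w=u-hp$:
\[
\Phi(x)\le\Phi(u)+\ip{\gamma(x)}{x-u}-\tfrac h2\|\gamma(x)-p\|^2+\tfrac{qh}2\|\gamma(x)\|^2+\eta\|p\|^2+\varepsilon .
\]
Since $\|p\|^2\le2\|\gamma(x)\|^2+2\|\gamma(x)-p\|^2$, condition \eqref{eq:cond} yields
\[
\Phi(x)\le\Phi(u)+\ip{\gamma(x)}{x-u}-\tfrac h4\|\gamma(x)-p\|^2+\tfrac h{128}\|\gamma(x)\|^2+\varepsilon .
\]
This implies \eqref{eq:one}. The vector $p$ depends only on $u$, so adding the same inequality at $x=u$ gives \eqref{eq:two}.

\emph{Step 4: the fluctuation of an anchored round.} Let $\tilde\theta_m^k$ follow \eqref{eq:local} with the same Gaussian vectors but exact gradients. The map $I-\eta\nabla\cL$ is nonexpansive, so each step is an $a$-contraction. Moreover,
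\[
s^2a^{2\tau}+(1-a^2)s^2\sum_{k<\tau}a^{2k}=s^2 .
\]
By the Cauchy--Schwarz inequality, $\tilde\theta_m^\tau$ is an $s$-Lipschitz function of the standardized Gaussian vectors. Its average over the active devices is $s\sqrt{2/M}$-Lipschitz. The same contraction gives $\E\|\theta_m^\tau-\tilde\theta_m^\tau\|^2\le a^2\eta^2\xi^2/(1-a^2)\le\eta h\xi^2$.

The devices are independent and $ah'\ge h/2$. By Lemma~\ref{lem:order}, we can write $\hat\gamma-\gamma(x)=\zeta^G+\zeta^S$ with both parts centered and
\begin{equation}\label{eq:fluct}
\zeta^G\preceq\sqrt\vartheta\,\sigma Z,\qquad \E\|\zeta^S\|^2\le\vartheta\xi^2,\qquad \vartheta:=\frac{32\eta}{hM}.
\end{equation}

\emph{Step 5: one stage.} Put $\gamma_r=\gamma(x_r)$, $A_r=r(r+1)/2$, $S_r=\sum_{i\le r}i\gamma_i$ and $H=hA_n/32$. Terms with index $0$ are zero. By \eqref{eq:server},
\[
v_r=x_1-\tfrac h{32}\big(S_{r-1}+4(r-1)\gamma_{r-1}\big)+\Xi_r,
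\]
where $\Xi_r$ is a martingale with $\Xi_1=0$. Since $\gamma_r$ is determined at time $r$, we have $\E\ip{\gamma_r}{\Xi_r}=\E\ip{\gamma_r}{\Xi_n}$.

Let $u=\prox_H(x_1+\Xi_n)$ and $o=x_1+\Xi_n-u$. Add $r$ times \eqref{eq:one} at $(x_r,u)$ to $A_{r-1}$ times \eqref{eq:two} at $(x_r,x_{r-1})$. Sum over $r\le n$, using $A_rx_r-A_{r-1}x_{r-1}=rv_r$:
\[
A_n[\Phi(x_n)-\Phi(u)]\le\sum_rr\ip{\gamma_r}{v_r-u}-\frac h8\sum_rA_{r-1}\|\gamma_r-\gamma_{r-1}\|^2+\frac h{64}\sum_rA_r\|\gamma_r\|^2+nA_n\varepsilon .
\]
The first sum has the same expectation as
\[
\ip{S_n}{o}-\frac h{64}\|S_n\|^2+\frac h{64}\sum_rr^2\|\gamma_r\|^2-\frac h4\sum_rA_{r-1}\ip{\gamma_r}{\gamma_{r-1}} .
\]
After substitution, the products $\ip{\gamma_r}{\gamma_{r-1}}$ cancel. The total coefficient of $\|\gamma_r\|^2$ is
\[
\tfrac h{64}(r^2+A_r)-\tfrac h8\big(A_{r-1}+A_r\mathbf 1_{r<n}\big)\le\tfrac h{32}r^2-\tfrac h8\cdot\tfrac{r^2}4=0 .
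\]
Also $\ip{S_n}{o}-\frac h{64}\|S_n\|^2\le16\|o\|^2/h=A_n\|o\|^2/(2H)$. Since $\Phi(u)\le\cL(u)+\cE$, it follows that
\[
\E\Phi(x_n)\le\E\cL_H(x_1+\Xi_n)+\cE+n\varepsilon .
\]

The squared coefficients of the estimates in \eqref{eq:server} sum to at most $41h^2n^3/3072\le nhH$. Split $\Xi_n=\Xi^G+\Xi^S$ according to \eqref{eq:fluct}. Orthogonality gives $\E\|\Xi^S\|^2\le nhH\vartheta\xi^2$. Replacing the increments of $\Xi^G$ by independent Gaussians, from the last round to the first, gives $\Xi^G\preceq\sqrt{nhH\vartheta}\,\sigma Z$. Now use $\cL_H(y+e)\le\cL_{H/2}(y)+\|e\|^2/H$, the convexity of $\cL_{H/2}$, and Lemma~\ref{lem:smooth}(iii):
\begin{equation}\label{eq:stage}
\E\Phi(x_n)\le\cL_{H/2}(x_1)+nh\vartheta\big(\xi^2+\sigma^2d_{2/H}\big)+\cE+n\varepsilon .
\end{equation}

\emph{Step 6: the schedule.} We use one restart rule three times. Suppose that, for every integer $n\in[n_0,N]$, a procedure of size $n$ turns a gap $\Delta=\cL(x)-\cL^*$ into an expected gap at most $\Delta/64+E(n)$. Suppose also that $n^5E(n)$ is nondecreasing. Then procedures of total size at most $N$ reach the expected gap
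\begin{equation}\label{eq:restart}
16\cdot2^{-N/n_0}\Delta+2^{16}E(N).
\end{equation}
If $N<4n_0$, do nothing. Otherwise, first run $\lfloor N/(2n_0)\rfloor$ procedures of size $n_0$, which gives $2^{-N/n_0}\Delta+2E(n_0)$. Then use sizes $2n_0,4n_0,\dots$ as long as they are at most $N/4$. Since $E(n/2)\le32E(n)$, the noise part after size $n$ stays below $2E(n)$. The last size exceeds $N/8$, which proves \eqref{eq:restart}.

If $K<\kappa$, both claims hold for $\hat\theta=\theta^0$, so assume $K\ge\kappa$. First use plain runs of length $n$ and step size $64/(\lambda n)$, with $n_0=\lceil64\kappa\rceil$ and $N=K/2$. By \eqref{eq:qg}, \eqref{eq:run} and \eqref{eq:restart}, the expected gap becomes
\begin{equation}\label{eq:warm}
\Delta_1\le C\alpha e^{-cK/\kappa}+\frac{C(\xi^2+\sigma^2d_\lambda)}{\lambda K}.
\end{equation}
If $\sigma=0$, stopping here proves (a).

Next use stages with $h=2^{13}/(\lambda n^2)$ and $N=R/4$. They take at most $R/2$ rounds. We have $128\le\lambda H\le256$, so $\cL_{H/2}(x_1)-\cL^*\le\Delta/64$. Also $d_{2/H}\le Cd_\lambda$ and $d_{1/h}\le Cd_{\lambda n^2}$.

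For (a), set $\ell=\log(128R)$, $\eta=h\ell/\tau$ and $n_0=\lceil128\sqrt{R\ell}\,\rceil$. For $n_0\le n\le R/4$, the inequalities $R^2\le\kappa\le R\tau$ give
\[
hL\ge2^{13},\qquad \eta L\le2^{13}R\ell/n^2\le\tfrac12,\qquad q\le e^{-\ell}=1/(128R).
\]
Thus \eqref{eq:cond} holds. Furthermore, $\cE\le C\eta\sigma^2d_{1/h}\log(e\kappa)$, and \eqref{eq:dmu} gives $n\varepsilon\le\cE+n\eta\xi^2+2n\eta^2L\sigma^2d_{1/h}$. By \eqref{eq:run} and $\cL_h\le\Phi$, the stage output has expected loss at most $\E\Phi(x_n)+\eta(\xi^2+2\sigma^2d_{1/h})$. So \eqref{eq:stage} permits the restart rule with
\[
E(n)=\frac{C\ell}{\lambda\tau n}\Big[\xi^2+\frac{\sigma^2d_\lambda}M+\frac{\sigma^2d_{\lambda n^2}}n\Big(\log(e\kappa)+\frac{R\ell}n\Big)\Big].
\]
Here $n^5E(n)$ is nondecreasing because $\mu d_\mu$ is. Since $\ell\le C\log(e\kappa)$, the term $E(R/4)$ has the order stated in \eqref{eq:main}. Finally, $2^{-R/(4n_0)}\le C/R^3$ and $d_\lambda\le R^2d_{\lambda R^2}$, so the contribution of \eqref{eq:warm} also fits within \eqref{eq:main}.

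For (b), set $n_0=\lceil\sqrt{2^{13}\kappa}\,\rceil$, so that $hL\le1$. Smoothness and convexity give \eqref{eq:one} and \eqref{eq:two} with $\Phi=\cL$, $\gamma=\nabla\cL$ and $\varepsilon=\cE=0$. The bounds in \eqref{eq:fluct} hold with $\vartheta=2/(M\tau)$. Step~5 uses nothing else, so the restart rule applies with $E(n)=C(\xi^2+\sigma^2d_\lambda)/(\lambda M\tau n)$. Together with \eqref{eq:warm}, this proves (b).
\end{IEEEproof}

Theorem~\ref{thm:main} allows arbitrarily long aggregation periods. By \eqref{eq:dmu}, the privacy part of \eqref{eq:main} is at most
\begin{equation}\label{eq:cubic}
\widetilde O\Big(\frac{\Lambda\bar\sigma^2}{\lambda^2K}\Big(\frac1M+\frac1{R^3}\Big)\Big).
\end{equation}
For a linear model with features in the unit ball, $\Lambda$ is at most the smoothness constant of the scalar loss, so $d$ does not appear. A $\lambda$-strongly convex loss has $d_\lambda\ge d/2$. Even then, spectral decay reduces the second privacy term of \eqref{eq:main}. The mini-batch term $\xi^2$ is divided by $M$ only in part (b), in line with the barrier found in \cite{wood21}.

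\section{Optimality of the Error Bound}\label{sec:low}
A \emph{gradient-perturbation scheme} lets each device request $\tau$ perturbed gradients in each of $R$ rounds. A query may depend on a shared random seed, on all answers from earlier rounds, and on the device's own answers in the current round. The output is any function of the seed and all answers. A \emph{profile} is a nonincreasing function $\mathsf D:(0,\infty)\to(0,d]$ such that $\mu\mathsf D(\mu)$ is nondecreasing.

\begin{theorem}[Lower Bound for a Spectral Profile]\label{thm:lower}
Let $\sigma_m=\sigma>0$ for all $m$, and let $\alpha>0$. Suppose that $641R^2\le\kappa$ and $\mathsf D(\lambda R^2)\ge CR^3\log(2MK)$. For every gradient-perturbation scheme there is a convex $\cL$ satisfying Assumptions 1)--4) with $\xi=0$, $\cL(0)-\cL^*\le\alpha$ and $d_\mu\le\mathsf D(\mu)$ for all $\mu$, such that
\[
\E\cL(\hat\theta)-\cL^*\ge c\min\Big\{\alpha,\ \frac{\sigma^2}{\lambda K}\Big(\frac{\mathsf D(\lambda)}M+\frac{\mathsf D(\lambda R^2)}R\Big)\Big\}.
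\]
\end{theorem}

\begin{IEEEproof}
It suffices to prove the two terms separately. Each instance depends only on the first $k$ coordinates and is $\lambda$-strongly convex in them, so Assumption 2) holds. The remaining coordinates of the answers are pure noise and can be included in the seed. If the instance is $\mu_0$-smooth and $k\le\mathsf D(\mu_0)$, then $d_\mu\le k\min\{1,\mu_0/\mu\}\le\mathsf D(\mu)$.

\emph{Step 1: the first term.} Let $k=\lfloor\mathsf D(\lambda)\rfloor$ and $\cL=\frac\lambda2\|\theta-u\|^2$ on $\mathbb R^k$. Draw $u$ uniformly from $\{\pm t\}^k$, where $t^2=\min\{2\alpha/(\lambda k),\sigma^2/(\lambda^2MK)\}$. The answers are equivalent to $MK$ samples of $\cN(\lambda u,\sigma^2I)$. Any estimate gets each sign wrong with probability at least $\Pr(\cN(0,1)>1)>0.15$. The expected error is therefore at least $0.075\lambda kt^2$.

\emph{Step 2: a hidden chain.} Let $k=\lfloor\mathsf D(641\lambda R^2)\rfloor\ge\mathsf D(\lambda R^2)/1282$, $N=8R$ and $b=1/(4N)$. Draw a uniformly random orthonormal frame $e_1,\dots,e_N$ in $\mathbb R^k$. Write $z_i=\ip{e_i}{z}$, and let $P_j$ project onto the orthogonal complement of $e_1,\dots,e_j$. Define $\omega,\psi$ by $\omega(0)=\psi(0)=0$ and
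\[
\omega'(t)=\max\{-b,\min\{t,b\}\},\qquad \psi'(t)=\max\{0,\min\{t-1,1\}\}.
\]
Put $\Psi_0(z)=\|z\|^2/2$ and, for $1\le j\le N$,
\[
\Psi_j(z)=\tfrac12\|P_jz\|^2+\sum_{i\le j}\omega(z_i)-z_1+\sum_{i=2}^j\psi(z_{i-1}-z_i).
\]
Each $\Psi_j$ is convex and $5$-smooth. For $0\le j\le N$, let
\[
f_j(x)=\min_{\varrho\ge1}\{\varrho\Psi_j(x/\varrho)+2N(\varrho-1)\}.
\]
The expression in braces is jointly convex and tends to infinity with $\varrho$, so $f_j$ is convex and the minimum is attained. For a minimizing $\varrho$, call $z=x/\varrho$ a \emph{$j$-image} of $x$. Holding $\varrho$ fixed gives a $5$-smooth upper bound for $f_j$ that touches it at $x$. Hence $f_j$ is $5$-smooth and $\nabla f_j(x)=\nabla\Psi_j(z)$.

Let $Q_j(z)=\ip{\nabla\Psi_j(z)}{z}-\Psi_j(z)$. Differentiating in $\varrho$ shows that $z=x/\varrho$ is a $j$-image exactly when $Q_j(z)\le2N$, with equality if $\varrho>1$. Explicitly,
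\[
Q_j(z)=\tfrac12\|P_jz\|^2+\tfrac12\sum_{i\le j}\min\{z_i^2,b^2\}+\sum_{i=2}^j\tilde\psi(z_{i-1}-z_i),
\]
where $\tilde\psi(t)=t\psi'(t)-\psi(t)\in[0,\frac32]$. Every $j$-image thus has $\|P_jz\|\le2\sqrt N$.

Let $F(x)=f_N(x)+\|x\|^2/(4N^2)$. Since $\psi(t)\ge\max\{0,t-\frac32\}$,
\begin{equation}\label{eq:chain}
\Psi_N(z)\ge-z_i-\tfrac32(i-1)\qquad(1\le i\le N).
\end{equation}
It follows that $f_N(x)\ge-x_i-\frac32N$. Averaging over $i$ gives $f_N(x)\ge-\|x\|/\sqrt N-\frac32N$, so $\min F\ge-\frac52N$. Also $F(0)=0$. Evaluating at $\sum_i(N+1-i)e_i$ with $\varrho=1$ gives $\min F\le-N/2=-4R$.

\emph{Step 3: what a query reveals.} For $j\ge1$, consider the scale-invariant conditions
\[
(\mathrm A_j):\ |x_j|\le\frac{\|P_{j-1}x\|}{5\sqrt N},\qquad
(\mathrm B_j):\ |x_i|\le\frac{b\,\|P_jx\|}{2\sqrt N}\ \text{ for all }j<i\le N .
\]
Under $(\mathrm A_j)$, every $j$-image and every $(j-1)$-image has $|z_j|\le\frac12$. If $(\mathrm B_j)$ also holds, a $j$-image has $|z_i|\le b$ for $i>j$. Then $\Psi_N$ and $\Psi_j$ have the same value and gradient there, so it is also an $N$-image. Hence
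\begin{equation}\label{eq:hide}
(\mathrm A_j)\text{ and }(\mathrm B_j)\ \Longrightarrow\ \nabla f_N(x)=\nabla f_j(x).
\end{equation}
We also claim that
\begin{equation}\label{eq:leak}
(\mathrm A_j)\ \Longrightarrow\ \|\nabla f_j(x)-\nabla f_{j-1}(x)\|\le6 .
\end{equation}
At points with $|z_j|\le\frac12$, the formulas above give $\|\nabla\Psi_j-\nabla\Psi_{j-1}\|\le2$ and $|Q_j-Q_{j-1}|\le\frac32$. This proves \eqref{eq:leak} if the two images coincide. Otherwise, let $y$ be the image nearer the origin, let $l\in\{j-1,j\}$ be its index, and let $y'$ be the other image. Then $Q_l(y)=2N$ and $Q_l(y')\le2N+\frac32$. We have
\[
Q_l(y')-Q_l(y)=\big[\Psi_l(y)-\Psi_l(y')-\ip{\nabla\Psi_l(y')}{y-y'}\big]+\ip{\nabla\Psi_l(y')-\nabla\Psi_l(y)}{y}.
\]
The bracket is at least $\frac1{10}\|\nabla\Psi_l(y')-\nabla\Psi_l(y)\|^2$. The last term is nonnegative, because $y$ is a positive multiple of $y'-y$. The gradients in \eqref{eq:leak} therefore differ by at most $\sqrt{15}+2<6$.

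\emph{Step 4: one direction per round.} Run a scheme on $F$ with noise variance $\sigma_0^2\ge7200N\tau/k$. Define an \emph{ideal run} with the same randomness, in which $f_j$ replaces $f_N$ during round $j$. By \eqref{eq:hide}, the two runs coincide if every ideal query in each round $j$ satisfies $(\mathrm A_j)$ and $(\mathrm B_j)$. We use the cap bound $\Pr(|\ip ex|>t\|x\|)\le2e^{-nt^2/2}$ for a uniform unit vector $e\in\mathbb R^n$ \cite{ball}. Below, $n\ge k-N\ge k/2$.

Ideal queries in round $j$ depend on the frame only through $e_1,\dots,e_j$. Each therefore violates $(\mathrm B_j)$ with probability at most $2Ne^{-k/(256N^3)}$. The same holds for the ideal output and $(\mathrm B_R)$.

For $(\mathrm A_j)$, fix a device. Condition on the seed, on $e_1,\dots,e_{j-1}$ and on the earlier rounds. Let $\mathcal A$ be the event that one of its $\tau$ queries violates $(\mathrm A_j)$. Consider two laws for $e_j$ and the answers.
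\begin{itemize}
\item Under $\mathbb Q$, all answers use $f_{j-1}$. The queries are independent of $e_j$, so $\mathbb Q(\mathcal A)\le2\tau e^{-k/(100N)}$.
\item Under $\mathbb P$, an answer uses $f_j$ if the query satisfies $(\mathrm A_j)$, and $f_{j-1}$ otherwise. This agrees with the ideal run up to the first violating query, so it gives $\mathcal A$ the same probability.
\end{itemize}
By \eqref{eq:leak}, the likelihood ratio of each answer has conditional second moment at most $e^{36/\sigma_0^2}$ under $\mathbb Q$. The Cauchy--Schwarz inequality gives
\[
\mathbb P(\mathcal A)\le\sqrt{\mathbb Q(\mathcal A)}\,e^{18\tau/\sigma_0^2}\le\sqrt{2\tau}\,e^{-k/(400N)}.
\]
If the constant in the hypothesis is large enough, all these failure probabilities sum to at most $\frac12$.

When no failure occurs, let $z$ be an $N$-image of the output. Condition $(\mathrm B_R)$ gives $\|P_Rz\|^2\le4N+\frac{b^2}4\|P_Rz\|^2$. Hence $\|P_Rz\|^2\le8N$ and $|z_{R+1}|\le\frac12$. By \eqref{eq:chain}, $\Psi_N(z)\ge-2R$, so $F\ge-2R$ at the output. The expected gap is thus at least $R$, and the same is true for some fixed frame.

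\emph{Step 5: scaling.} Let $\cL(\theta)=AF(\theta/\beta)$, where
\[
A=\min\Big\{\frac{2\alpha}{5N},\ \frac{k\sigma^2}{14400\lambda\tau N^3}\Big\},\qquad \beta^2=\frac A{2\lambda N^2}.
\]
This function is $\lambda$-strongly convex on $\mathbb R^k$ and has initial gap at most $\alpha$. Its smoothness is at most $(10N^2+1)\lambda\le641\lambda R^2$. In the units of $F$, the noise variance is $\sigma^2/(2\lambda N^2A)\ge7200N\tau/k$. The expected error is therefore at least $RA\ge c\min\{\alpha,k\sigma^2/(\lambda KR)\}$.
\end{IEEEproof}

Take $\mathsf D(\mu)=\min\{d,\Lambda/\mu\}$ with $d\ge\Lambda/\lambda$. Theorem~\ref{thm:lower} then shows that the exponent $3$ in \eqref{eq:cubic} cannot be improved. The theorem does not cover other privacy mechanisms, such as perturbing the output of a stable local solver.

\section{Design under Resource and Privacy Budgets}\label{sec:design}
We now return to the design problem of \cite{hu}, with cost budget $C_{th}$ and privacy budget $(\epsilon_{th},\delta)$. By \eqref{eq:rho}, the privacy budget is met by
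\[
\sigma_m^2=\frac{2KG^2}{X_m^2\rho},\qquad \rho=\Big(\sqrt{\epsilon_{th}+\log(1/\delta)}-\sqrt{\log(1/\delta)}\Big)^2 .
\]
Then $\bar\sigma^2/K$ does not depend on $K$, so extra local steps do not increase the privacy part of \eqref{eq:main}.

Suppose that $c_2\le c_1\le C_{th}/3$. Choose $\tau=\lceil c_1/c_2\rceil$ and $R=\lfloor C_{th}/(c_1+c_2\tau)\rfloor$. This choice is feasible, and both $R$ and $K$ are within a factor $6$ of their largest feasible values. If $R\le\sqrt\kappa$ and all mini-batches have size $X$, the privacy error is
\[
\widetilde O\Big(\frac{G^2}{\lambda X^2\rho}\Big(\frac{d_\lambda}M+\frac{d_{\lambda R^2}}R\Big)\Big)
\le\widetilde O\Big(\frac{\Lambda G^2}{\lambda^2X^2\rho}\Big(\frac1M+\frac{c_1^3}{C_{th}^3}\Big)\Big).
\]

\section{Conclusion}\label{sec:con}
We have replaced the model dimension in the error bound of DP-PASGD by spectral quantities. For convex losses, the privacy error is governed by the effective dimension at the two curvature levels $\lambda$ and $\lambda R^2$. Under the conditions of Theorem~\ref{thm:lower}, this is optimal up to logarithms among gradient-perturbation schemes. The constants are large, and we have not tested the anchored scheme experimentally. Like the theorem of \cite{hu}, our results assume that every device has unbiased gradients of the global loss. Removing this assumption is left for future work.

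\end{document}
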